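# Sharp Dimension Bounds for Weak and Strong Solutions of Generalized Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the sets of weak and strong solutions of a generalized vector equilibrium problem with $n$ variables and $m$ criteria can be. The ordering cone is pointed. The trifunction is of class $C^{1,1}$, vanishes on the diagonal, and is cone-concave in its parameter. The multi-valued mapping has compact convex values, and its graph, extended by the normal cones of the feasible set, has Hausdorff dimension $n$. The mapping need not be semicontinuous, monotone or semialgebraic. For almost every linear tilt, the strong solutions then have dimension at most $\min\{n,m-1\}$, and the weak solutions at most $n-\lfloor n/m\rfloor$. Generic switching problems attain each bound for a set of tilts of positive measure. We also find the sharp bound for the dimension of the exceptional tilts, and treat solutions that use at most $r$ parameters. The proof rests on the multilinear Kakeya inequality.

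**Key words:** Generalized vector equilibrium problems, Weak and strong solutions, Sard theorem, Hausdorff dimension, Multilinear Kakeya inequality

## 1. Introduction

Let $\mathcal Z$ be a real vector space of finite dimension $m\ge1$, ordered by a closed convex pointed cone $C$ with $\operatorname{Int}C\ne\emptyset$. Let $K\subset\mathbb R^n$, let $D$ be a subset of a finite-dimensional space, and consider $T:K\to2^D$ and $f:K\times D\times K\to\mathcal Z$. A point $x\in K$ is a *weak solution* of the generalized vector equilibrium problem (GVEP) if for every $u\in K$ there is $y\in T(x)$ with

$$f(x,y,u)\notin-\operatorname{Int}C.$$

It is a *strong solution* if a single $y$ serves for all $u$. More generally, we call it a *solution of order $r$* if $y$ can always be taken from a fixed subset of $T(x)$ with at most $r$ elements. When $D$ consists of linear operators and $f(x,y,u)=y(u-x)$, the problem is a generalized vector variational inequality.

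Existence results for these inequalities were given by Konnov and Yao (1997) and Lin et al. (1997). Chiang et al. (2004) studied both kinds of solutions for trifunctions. In proving their Theorem 3.3, they argue that a weak solution is already strong when $f$ is $C$-concave in $y$ and $C$-convex in $u$. This step uses their Proposition 2.5(ii), according to which the scalarization of Oettli (1997) preserves concavity. It does not: for the Pareto order of $\mathbb R^2$, the affine function $y\mapsto(y,-y)$ is scalarized to $|y|$. Their Theorem 3.1, which produces strong solutions by a different method, is unaffected. The question remains how far apart the two notions are.

We answer it in terms of dimension. Fix $e\in\operatorname{Int}C$, and for a *tilt* $\ell\in\mathbb R^n$ put

$$f_\ell(x,y,u)=f(x,y,u)-\langle\ell,u-x\rangle e .$$

Let $S_r(\ell)$ be the set of solutions of order $r$ for $f_\ell$, and let $S_\infty(\ell)$ be the set of weak solutions. Thus $S_1(\ell)$ is the set of strong solutions. For the regular problems defined in Section 2, with an $n$-dimensional extended graph, we prove that

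$$\dim S_1(\ell)\le\min\{n,m-1\},\qquad \dim S_\infty(\ell)\le n-\Big\lfloor\frac nm\Big\rfloor$$

for almost every $\ell$. Neither bound can be lowered, whatever the cone. With two criteria, for example, the strong solutions are typically at most one-dimensional, while the weak solutions may fill $\lceil n/2\rceil$ dimensions.

The number $m-1$ is familiar from the study of generic smooth Pareto sets begun by Smale (1973). The closest earlier results for multi-valued mappings are the Sard theorems of Ioffe (2007) and Drusvyatskiy et al. (2016), which assume tame or semialgebraic data. Hieu (2018) applied semialgebraic geometry to single-valued polynomial vector variational inequalities, where the two notions of solution agree.

Our bound for strong solutions is of classical coarea type. The new assertions concern weak solutions and orders $r\ge2$. Such a solution involves several points of $T(x)$ at once. The simplex spanned by these points lies in the graph, and without tameness these simplices may overlap like the segments of a Besicovitch set. We control the overlap by the method that Zahl (2023) and Gan (2023) used for unions of lines and planes.

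Section 2 contains the hypotheses, a multiplier rule, and the results we quote. In Section 3 we prove the main result, Theorem 3.1, which bounds the dimension of the set of tilts at which $S_r(\ell)$ is large. In Section 4 we show that all these bounds are sharp, and that the bound for weak solutions cannot be improved to a statement about Hausdorff measure.

Throughout, $\dim$ denotes Hausdorff dimension and $\mathcal H^\alpha$ Hausdorff measure. We write $\mathbb L=L(\mathbb R^n,\mathcal Z)$. For $\mu\in\mathcal Z^*$ and $A\in\mathbb L$, the functional $\mu A=\mu\circ A$ is identified with a vector of $\mathbb R^n$. The operator $h\mapsto\langle\nu,h\rangle e$ is denoted by $e\otimes\nu$. Dyadic cubes are half-open, and $\lesssim$ means inequality up to a constant factor.

## 2. Preliminaries

We call the problem (GVEP) *regular* if the following conditions hold.

(R1) $K$ is closed and convex with nonempty interior, $D$ is convex, and every $T(x)$ is nonempty, compact and convex.

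(R2) $f$ extends to an open neighborhood of $K\times D\times K$ as a mapping with locally Lipschitz derivative, and $f(x,y,x)=0$ on $K\times D$.

(R3) $f$ is $C$-concave in $y$, that is, for $0\le\tau\le1$,

$$f(x,\tau y+(1-\tau)y',u)-\tau f(x,y,u)-(1-\tau)f(x,y',u)\in C .$$

Let $N_K(x)=\{\nu:\langle\nu,u-x\rangle\le0\text{ for all }u\in K\}$. The *extended graph* of the problem and its dimension are

$$\mathcal G=\{(x,y,\nu):x\in K,\ y\in T(x),\ \nu\in N_K(x)\},\qquad\gamma=\dim\mathcal G .$$

REMARK 2.1. We always have $\gamma\ge n$. By the parametrization of Minty (1962), $\gamma=n$ if $T$ is single-valued and locally Lipschitz, or if $K=\mathbb R^n$ and $T:\mathbb R^n\to2^{\mathbb R^n}$ is monotone.

Let $g(x,y)\in\mathbb L$ be the derivative of $f(x,y,\cdot)$ at $u=x$. Then $g$ is locally Lipschitz. If $x\in\operatorname{Int}K$, then (R2) and (R3) show that $y\mapsto g(x,y)h$ is $C$-concave for every $h\in\mathbb R^n$. Replacing $h$ by $-h$ and using that $C$ is pointed, we see that $g(x,\cdot)$ is affine on $D$. By continuity this holds for all $x\in K$. Hence the sets

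$$\mathcal A(x)=\{g(x,y)+e\otimes\nu:\ y\in T(x),\ \nu\in N_K(x)\}\subset\mathbb L$$

are convex. The graph of $\mathcal A$ is a locally Lipschitz image of $\mathcal G$, so its dimension is at most $\gamma$.

Let $C^*$ be the dual cone, and let $B=\{\lambda\in C^*:\lambda(e)=1\}$ be its compact base. For an affine subspace $F\subset\mathbb L$, put

$$\Lambda(F)=\Big\{\sum_j\mu_jA_j:\ A_j\in F,\ \mu_j\in\mathcal Z^*,\ \sum_j\mu_j(e)=1\Big\},$$

the sums being finite. The same set is obtained if the $A_j$ are restricted to one affine basis of $F$.

PROPOSITION 2.1. *Consider a regular problem, and let $1\le r\le\infty$.*

(i) *If $x\in S_r(\ell)$, then there are a finite $J\le r$, points $y_j\in T(x)$, functionals $\lambda_j\in C^*$ and a vector $\nu\in N_K(x)$ such that*

$$\ell=\sum_{j=1}^J\lambda_jg(x,y_j)+\nu,\qquad\sum_{j=1}^J\lambda_j(e)=1. \tag{1}$$

(ii) *If $f(x,y,u)=g(x,y)(u-x)$, the converse of* (i) *holds.*

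(iii) *If $x\in S_r(\ell)$, then there is an affine subspace $F\subset\mathbb L$ of dimension less than $\min\{r,m\}$ such that $\ell\in\Lambda(F)$ and $\mathcal A(x)$ contains a nonempty relatively open subset of $F$.*

*Proof.* (i) Let $Y\subset T(x)$ be a set of at most $r$ parameters serving all $u$, with $Y=T(x)$ if $r=\infty$. The convex hull $W$ of $\{\lambda g(x,y):\lambda\in B,\ y\in Y\}$ is compact. It suffices to show that $\ell\in W+N_K(x)$.

Otherwise, separation gives $h$ in the polar cone of $N_K(x)$ with $\max_{w\in W}\langle w-\ell,h\rangle<0$. That polar cone is the closure of the cone generated by $K-x$. After perturbing and scaling $h$, we may therefore assume $x+h\in K$. Uniformly in $\lambda\in B$ and $y\in Y$,

$$\lambda\big(f_\ell(x,y,x+\tau h)\big)=\tau\langle\lambda g(x,y)-\ell,h\rangle+o(\tau).$$

For small $\tau>0$ we obtain $f_\ell(x,y,x+\tau h)\in-\operatorname{Int}C$ for all $y\in Y$, a contradiction.

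(ii) By (1), $\sum_j\lambda_j(f_\ell(x,y_j,u))=-\langle\nu,u-x\rangle\ge0$ for $u\in K$. Some $\lambda_j$ is nonzero, so the vectors $f_\ell(x,y_j,u)$ cannot all lie in $-\operatorname{Int}C$.

(iii) With $A_j=g(x,y_j)+e\otimes\nu\in\mathcal A(x)$, equation (1) reads $\ell=\sum_j\lambda_jA_j$. If $J>m$, choose a basis $z_1,\dots,z_m\in\operatorname{Int}C$ of $\mathcal Z$, with dual basis $z_i^*$, and put $\lambda=\sum_j\lambda_j$. Then

$$\ell=\sum_{i=1}^m\lambda(z_i)\,z_i^*A_i',\qquad A_i'=\sum_j\frac{\lambda_j(z_i)}{\lambda(z_i)}A_j\in\mathcal A(x),$$

and $\sum_i\lambda(z_i)z_i^*(e)=1$. In either case at most $\min\{r,m\}$ points of $\mathcal A(x)$ are used. Let $F$ be their affine hull. Their convex hull lies in $\mathcal A(x)$ and has nonempty interior in $F$. □

We write $\operatorname{Sgn}(\xi)=\{\xi/|\xi|\}$ for $\xi\neq0$, and $\operatorname{Sgn}(0)=[-1,1]$.

EXAMPLE 2.1. Let $C=\mathbb R^2_+$, $e=(1,1)$, $K=[-1,1]^3$, $T(x)=\operatorname{Sgn}(x_1)$, and

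$$f(x,y,u)=(yh_1+h_3,\ yh_2-h_3),\qquad h=u-x.$$

An interior point with $x_1=0$ is a weak solution exactly when $\ell=(\tau y,(1-\tau)y',2\tau-1)$ for some $\tau\in[0,1]$ and $y,y'\in[-1,1]$. These tilts fill a tetrahedron. The point is a strong solution only for the tilts on the surface $y=y'$.

We shall use the following standard facts (see Mattila, 1995).

- Hausdorff dimension is countably stable, and $\dim(E\times[0,1]^j)=\dim E+j$ for nonempty $E$.
- For $\alpha>0$, we have $\mathcal H^\alpha(E)=0$ if and only if there is a family of dyadic cubes, with sides $w_i\le\frac12$ and $\sum w_i^\alpha<\infty$, that covers each point of $E$ infinitely often.
- (Frostman) A Borel set of dimension greater than $\alpha$ carries a nonzero finite measure that gives each ball of radius $w$ mass at most $w^\alpha$.

The multilinear Kakeya inequality is due to Bennett et al. (2006) and, at the endpoint, to Guth (2010). We need the following form.

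THEOREM 2.2. **(Carbery and Valdimarsson, 2013).** *Let $2\le k\le N$, and let $\mathcal V_1,\dots,\mathcal V_k$ be finite families, with repetitions allowed, of $\delta$-neighborhoods of lines in $\mathbb R^N$. Suppose that $|v_1\wedge\dots\wedge v_k|\ge\vartheta>0$ whenever each $v_i$ is a unit direction vector of a member of $\mathcal V_i$. Then*

$$\int_{\mathbb R^N}\prod_{i=1}^k\Big(\sum_{V\in\mathcal V_i}1_V\Big)^{1/(k-1)}\le c(N)\,\vartheta^{-1/(k-1)}\,\delta^N\prod_{i=1}^k(\#\mathcal V_i)^{1/(k-1)}.$$

The next statement is a special case of the theorem on sets with prescribed projections. It is used only in Theorem 4.3.

THEOREM 2.3. **(Falconer, 1986).** *There is a Borel set $E\subset\mathbb R^2$ such that $\{a+bs:(a,b)\in E\}$ is a null set for almost every $s\in[-1,1]$, and has null complement in $\mathbb R$ for almost every $s\notin[-1,1]$.*

## 3. Dimension Bounds

For an integer $k\ge0$, let $\Delta_r(k)$ be the dimension of the set of $m\times k$ matrices of rank at most $r$:

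$$\Delta_r(k)=\rho(m+k-\rho),\qquad\rho=\min\{r,m,k\}.$$

This is increasing in $k$. Let $\kappa_r$ be the largest $k$ with $\Delta_r(k)\le n$. Then $\kappa_r\le n$, and

$$\kappa_1=\max\{0,n-m+1\},\qquad\kappa_r=\lfloor n/m\rfloor\quad\text{for }m\le r\le\infty .$$

THEOREM 3.1. *Consider a regular problem whose extended graph has dimension $\gamma$. Let $1\le r\le\infty$, $0<t\le n$ and $k=\lceil t\rceil$. Then*

$$\dim\{\ell\in\mathbb R^n:\dim S_r(\ell)>\gamma-t\}\le\Delta_r(k)-k+t. \tag{2}$$

*The right side equals $m-1+t$ for strong solutions and $(m-1)\lceil t\rceil+t$ for weak solutions.*

COROLLARY 3.1. *For a regular problem, $\dim S_r(\ell)\le\gamma-\kappa_r$ for almost every $\ell\in\mathbb R^n$. In particular, if $\gamma=n$, then for almost every $\ell$,*

$$\dim S_1(\ell)\le\min\{n,m-1\},\qquad\dim S_\infty(\ell)\le n-\lfloor n/m\rfloor .$$

*Proof.* There is nothing to prove if $\kappa_r=0$. Otherwise the right side of (2) is less than $n$ for $\kappa_r-1<t<\kappa_r$. Let $t$ increase to $\kappa_r$ along a sequence. □

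REMARK 3.1.

(i) If $r\le m$ and $n\ge rm$, then $\kappa_r=r-m+\lfloor n/r\rfloor$. For $\gamma=n$ and fixed $m$, the bound for $S_r$ therefore grows like $(1-1/r)n$.

(ii) Condition (R3) cannot be omitted. Take $K=\mathbb R^n$, $T(x)=\operatorname{Sgn}(x_1)$ and $f(x,y,u)=\sum_{i=1}^ny^i(u_i-x_i)\,e$. The whole hyperplane $x_1=0$ consists of weak solutions whenever $\ell$ lies in the convex hull of $\{(y,y^2,\dots,y^n):|y|\le1\}$, which has nonempty interior. For $n\ge2m$ this exceeds the bound of the corollary.

The proof of Theorem 3.1 needs two lemmas. Fix integers $N\ge1$ and $q,d\ge0$, and put

$$k=q+d+1,\qquad\sigma=(q+1)d+1,\qquad I=[0,1]^q,\qquad\Omega=[0,1)^{N(q+1)} .$$

If $q=0$, then $I$ is a point of measure one. We identify $a=(a_0,\dots,a_q)\in\Omega$, where $a_i\in\mathbb R^N$, with the affine function $a(s)=a_0+\sum_{i=1}^qs_ia_i$. For a dyadic number $\delta\le1$, consider the slabs

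$$\Sigma_a^\delta=\{(s,z)\in I\times\mathbb R^N:|z-a(s)|\le\delta\}.$$

A set $P\subset\Omega$ is *$\delta$-sparse* if each dyadic cube of side $w\in[\delta,1]$ contains at most $(w/\delta)^\sigma$ of its points. In particular, $\#P\le\delta^{-\sigma}$.

The first lemma is a version of the estimates of Zahl (2023) for lines and Gan (2023) for planes. We prove the form we need by Zahl's argument, which uses the broad–narrow decomposition of Bourgain and Guth (2011).

LEMMA 3.1. *Let $q\ge1$, $p=k/(k-1)$ and $\varepsilon>0$. For every $\delta$-sparse set $P$,*

$$\int\Big(\sum_{a\in P}1_{\Sigma_a^\delta}\Big)^p\lesssim\delta^{\,N-qd(p-1)-\varepsilon}\,\#P,$$

*with a constant depending only on $N,q,d,\varepsilon$.*

*Proof.* Let $c(\delta)$ be the least number such that the integral is at most $c(\delta)\delta^{N-qd(p-1)}\#P$ for all $\delta$-sparse $P$. It is finite because $\#P\le\delta^{-\sigma}$.

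Fix a small dyadic number $\eta$, and let $\delta\le\eta$. Divide $\Omega$ into dyadic cubes $\tau$ of side $\eta$, with lower corners $a^\tau$. Put

$$H_\tau=\sum_{a\in P\cap\tau}1_{\Sigma_a^\delta},\qquad H=\sum_\tau H_\tau .$$

The set $\eta^{-1}((P\cap\tau)-a^\tau)$ is $(\delta/\eta)$-sparse. The substitution $z=a^\tau(s)+\eta z'$ therefore gives

$$\int H_\tau^p\le\eta^{qd(p-1)}c(\delta/\eta)\,\delta^{N-qd(p-1)}\,\#(P\cap\tau). \tag{3}$$

Consider a point $(s,z)$ where $H>0$. Call $\tau$ *significant* there if $H_\tau\ge\frac12\eta^{N(q+1)}H$. The significant cubes contribute at least half of $H$. Fix one of them, $\tau_0$, and let

$$W=\{a_i^\tau-a_i^{\tau_0}:\ \tau\text{ significant},\ 1\le i\le q\},\qquad c_0=2(d+1)\sqrt N+1 .$$

The point is *narrow* if $W$ lies within distance $c_0\eta$ of a subspace of $\mathbb R^N$ of dimension at most $d$. Otherwise it is *broad*.

*Narrow points.* For a significant $\tau$, each of $a_1^\tau,\dots,a_q^\tau$ has $O(\eta^{-d})$ possible values. Once these are chosen, $a_0^\tau$ has $O(1)$ possible values, since $|z-a^\tau(s)|\lesssim\eta$. Thus there are $O(\eta^{-qd})$ significant cubes, and Hölder's inequality gives

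$$H^p\lesssim\eta^{-qd(p-1)}\sum_\tau H_\tau^p.$$

By (3),

$$\int_{\rm narrow}H^p\le c_1\,c(\delta/\eta)\,\delta^{N-qd(p-1)}\#P, \tag{4}$$

where $c_1$ does not depend on $\eta$.

*Broad points.* Choose $b_1,\dots,b_{d+1}\in W$ maximizing $|b_1\wedge\dots\wedge b_{d+1}|$. The maximum is positive. By maximality, each $b_j$ is a point of $W$ farthest from the span of the other $d$ vectors, so its distance from that span exceeds $c_0\eta$. Consequently, if $|b_j'-b_j|\le2\sqrt N\eta$ for all $j$, then

$$\Big|\sum_j\xi_jb_j'\Big|\ge\eta\max_j|\xi_j|\qquad\text{for all }\xi\in\mathbb R^{d+1}. \tag{5}$$

Write $b_j=a^{\tau_j}_{i_j}-a^{\tau_0}_{i_j}$, and consider the $k$ pairs

$$(\tau_0,1),\dots,(\tau_0,q),\ (\tau_1,i_1),\dots,(\tau_{d+1},i_{d+1}).$$

For each pair $(\tau,i)$ take any vector $(\mathbf e_i,a_i)$ with $a\in\tau$, where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^q$. Subtracting from each of the last $d+1$ vectors the corresponding one among the first $q$, we obtain vectors $(0,b_j')$ to which (5) applies. Hence the wedge product of the $k$ vectors has norm $\gtrsim\eta^{d+1}$. Their lengths are bounded, so the same holds after normalization.

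Each slab $\Sigma_a^\delta$ is covered by $O(\delta^{1-q})$ tubes of radius $O(\delta)$ parallel to $(\mathbf e_i,a_i)$. Thus each pair $(\tau,i)$ gives a family of $O(\delta^{1-q}\#P)$ tubes whose indicator functions have sum at least $H_\tau$. These $k$ families satisfy the hypothesis of Theorem 2.2 in $\mathbb R^{q+N}$.

At the point considered, significance bounds $H^p$ by a constant depending on $\eta$ times the product of $H_\tau^{1/(k-1)}$ over the $k$ pairs. The number of possible lists of pairs is bounded in terms of $\eta$. Summing over those lists that arise at broad points, and using $\#P\le\delta^{-\sigma}$, we get

$$\int_{\rm broad}H^p\le c_\eta\,\delta^{N+q}(\delta^{1-q}\#P)^p\le c_\eta\,\delta^{N+1-(p-1)(q-1+\sigma)}\#P .$$

Since $1=(p-1)(q+d)$, the last exponent equals $N-qd(p-1)$.

Together with (4), this gives $c(\delta)\le c_1c(\delta/\eta)+c_\eta$. Choose $\eta$ with $c_1\eta^\varepsilon\le\frac12$. Then

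$$\delta^\varepsilon c(\delta)\le\tfrac12(\delta/\eta)^\varepsilon c(\delta/\eta)+c_\eta\qquad(\delta\le\eta),$$

and by iteration $\delta^\varepsilon c(\delta)$ is bounded. □

LEMMA 3.2. *Let $q\ge0$, $0<\beta\le1$, $0<\theta\le1$ and $\varepsilon>0$. Let $U\subset\mathbb R^q\times\mathbb R^N$ be a union of $M$ dyadic cubes of side $\delta$, and put*

$$\mathcal P(U,\theta)=\big\{a\in\Omega:\ |\{s\in I:(s,a(s))\in U\}|\ge\theta\big\}.$$

*Then $\mathcal P(U,\theta)$ is covered by finitely many dyadic cubes in $\Omega$ whose sides $w_i\in[\delta,1]$ satisfy*

$$\sum_iw_i^{(q+1)d+\beta}\lesssim\theta^{-k}\,\delta^{\,q+d+\beta-\varepsilon}M,$$

*with a constant depending only on $N,q,d,\varepsilon$.*

*Proof.* If $q=0$, use the cubes of $U$ that lie in $\Omega$. Let $q\ge1$, and let $P$ be a maximal $\delta$-sparse subset of $\mathcal P(U,\theta)$. Call a dyadic cube of side $w\in[\delta,1]$ *full* if it contains exactly $(w/\delta)^\sigma$ points of $P$. By maximality, the full cubes cover $\mathcal P(U,\theta)$. The maximal full cubes are disjoint, so their sides satisfy $\sum w_i^\sigma\le\delta^\sigma\#P$. As $w_i\ge\delta$ and $\beta\le1$,

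$$\sum_iw_i^{(q+1)d+\beta}\le\delta^{(q+1)d+\beta}\,\#P. \tag{6}$$

The $\delta$-neighborhood of $U$ has measure $O(M\delta^{N+q})$. It meets each slab $\Sigma^\delta_a$, $a\in P$, in a set of measure $\gtrsim\theta\delta^N$. Hölder's inequality and Lemma 3.1, with $\varepsilon/(k-1)$ in place of $\varepsilon$, give

$$(\theta\delta^N\#P)^k\lesssim M\delta^{N+q}\,\delta^{-qd-\varepsilon}(\delta^N\#P)^{k-1}.$$

Thus $\#P\lesssim\theta^{-k}\delta^{q-qd-\varepsilon}M$. Substitute this in (6). □

The bound in Lemma 3.2 is linear in $M$. This allows us to sum it over the cubes of the feasible set, however unevenly the graph is distributed above them.

*Proof of Theorem 3.1.* We proceed in four steps.

*Step 1. Countable reduction.* Let $0\le q<\min\{r,m\}$ and $N=mn-q$. Every $q$-dimensional affine subspace of $\mathbb L$ is a graph over some coordinate $q$-plane. Any nonempty relatively open part of it contains the graph over a rational cube. Rescale that cube to $I$, and subtract an affine function with integer coefficients. In this way we find countably many affine isomorphisms $\Psi:\mathbb R^q\times\mathbb R^N\to\mathbb L$ such that every such part contains

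$$F_a=\Psi\{(s,a(s)):s\in I\}$$

for some $\Psi$ and some $a\in\Omega$.

Fix $q$, $\Psi$ and a positive integer $R$. Let $A_0(a),\dots,A_q(a)$ be the points of $F_a$ corresponding to $s=0,\mathbf e_1,\dots,\mathbf e_q$. They depend affinely on $a$. For $E\subset\overline\Omega$, put

$$\Lambda_R(E)=\Big\{\sum_{i=0}^q\mu_iA_i(a):\ a\in E,\ |\mu_i|\le R,\ \sum_i\mu_i(e)=1\Big\},$$

and let

$$X(\ell)=\{x\in K:\ F_a\subset\mathcal A(x)\text{ and }\ell\in\Lambda_R(\{a\})\text{ for some }a\in\Omega\}.$$

By Proposition 2.1(iii), $S_r(\ell)$ lies in the union of these sets over the countably many choices of $q,\Psi,R$. It suffices to prove (2) with $X(\ell)$ in place of $S_r(\ell)$.

*Step 2. Covering the graph.* Identify $\mathbb L$ with $\mathbb R^q\times\mathbb R^N$ through $\Psi$, and fix $\varepsilon>0$. There are families $\mathcal U_j$, $j\ge1$, of $O(2^{j(\gamma+\varepsilon)})$ dyadic cubes of side $2^{-j}$ in $\mathbb R^n\times\mathbb R^{q+N}$ such that each point of the graph of $\mathcal A$ is covered by $\mathcal U_j$ for infinitely many $j$.

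Let $\mathcal Q_j$ be the set of dyadic cubes of side $2^{-j}$ in $\mathbb R^n$. For $Q\in\mathcal Q_j$, let $U_Q$ be the union of the cubes $Q'$ with $Q\times Q'\in\mathcal U_j$, and let $M_Q$ be their number. Then

$$\sum_{Q\in\mathcal Q_j}M_Q\lesssim2^{j(\gamma+\varepsilon)}. \tag{7}$$

Put $\mathcal P_Q=\mathcal P(U_Q,j^{-2})$.

Suppose $F_a\subset\mathcal A(x)$, and let $Q_j(x)\in\mathcal Q_j$ be the cube containing $x$. For every $s\in I$ we have $(s,a(s))\in U_{Q_j(x)}$ for infinitely many $j$. The measures of the corresponding subsets of $I$ therefore have infinite sum. Since $\sum j^{-2}<\infty$,

$$a\in\mathcal P_{Q_j(x)}\quad\text{for infinitely many }j. \tag{8}$$

Set $\alpha=\gamma-t+3\varepsilon>0$.

*Step 3. The case $q\ge k$.* If $Q\in\mathcal Q_j$ and $\mathcal P_Q\ne\emptyset$, then $M_Q\ge j^{-2}2^{jq}$. By (7), there are $O(j^22^{j(\gamma+\varepsilon-q)})$ such cubes. By (8), these cubes cover every $X(\ell)$ infinitely often. As $q\ge t$, we obtain $\mathcal H^\alpha(X(\ell))=0$. Letting $\varepsilon\to0$ gives $\dim X(\ell)\le\gamma-t$ for every $\ell$.

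*Step 4. The case $q<k$.* Put

$$d=k-q-1,\qquad\beta=t-k+1\in(0,1],\qquad\psi=(q+1)(m+d)-1+\beta .$$

Since $q+1\le\min\{r,m,k\}$, we have

$$\psi=(q+1)(m+k-q-1)-k+t\le\Delta_r(k)-k+t .$$

Apply Lemma 3.2 to $\mathcal P_Q$. Let $\Lambda_Q$ be the union of the sets $\Lambda_R(\overline\tau)$ over the resulting cubes $\tau$. This is a compact set containing $\Lambda_R(\mathcal P_Q)$. Define the Borel function

$$\Theta(\ell)=\sum_{j\ge1}2^{-j\alpha}\,\#\{Q\in\mathcal Q_j:\ell\in\Lambda_Q\}.$$

By (8), the cubes $Q$ with $\ell\in\Lambda_Q$ cover $X(\ell)$ infinitely often. Hence $\dim X(\ell)\le\alpha$ whenever $\Theta(\ell)<\infty$.

Let $\omega$ be any finite Borel measure on $\mathbb R^n$ that gives each ball of radius $w$ mass at most $w^\psi$. The multipliers $(\mu_0,\dots,\mu_q)$ range over a bounded subset of an affine space of dimension $m(q+1)-1$. So, for a cube $\tau\subset\Omega$ of side $w$, the set $\Lambda_R(\overline\tau)$ is covered by $O(w^{1-m(q+1)})$ balls of radius $w$. It follows that

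$$\omega(\Lambda_R(\overline\tau))\lesssim w^{\psi+1-m(q+1)}=w^{(q+1)d+\beta}.$$

Since $q+d+\beta=t$, Lemma 3.2 gives $\omega(\Lambda_Q)\lesssim j^{2k}2^{-j(t-\varepsilon)}M_Q$ for $Q\in\mathcal Q_j$. By (7),

$$\int\Theta\,d\omega\lesssim\sum_jj^{2k}\,2^{-j\alpha}\,2^{-j(t-\varepsilon)}\,2^{j(\gamma+\varepsilon)}=\sum_jj^{2k}2^{-j\varepsilon}<\infty .$$

Thus $\omega(\{\Theta=\infty\})=0$ for every such $\omega$, and Frostman's lemma gives $\dim\{\Theta=\infty\}\le\psi$. We have shown that

$$\dim\{\ell:\dim X(\ell)>\gamma-t+3\varepsilon\}\le\psi .$$

Letting $\varepsilon\to0$ along a sequence completes the proof. □

## 4. Switching Problems and Sharpness

In this section we show that the bounds of Section 3 are attained in a simple class of problems. A *switching problem* is given by $K=D=[-1,1]^n$ and

$$T(x)=\operatorname{Sgn}(x_1)\times\dots\times\operatorname{Sgn}(x_n),\qquad f(x,y,u)=\Big(A(x)+\sum_{i=1}^ny_iB_i\Big)(u-x),$$

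where $A:\mathbb R^n\to\mathbb L$ is smooth and $B_i\in\mathbb L$.

Such a problem is regular. Up to a permutation of coordinates, its extended graph is a product of $n$ finite unions of segments and rays, so $\gamma=n$. Moreover, $K$ is compact, $T$ is upper semicontinuous, and $f_\ell$ is continuous and affine in each of $y$ and $u$. Hence the hypotheses of Theorems 3.1 and 3.3 of Chiang et al. (2004) hold, and the first of these gives $S_1(\ell)\ne\emptyset$ for every $\ell$.

THEOREM 4.1. *Fix $n$, $C$ and $e$. There is a proper algebraic subset of $\mathbb L^{n+1}$ such that every switching problem with $(A(0),B_1,\dots,B_n)$ outside it has the following properties.*

(i) *For each $1\le r\le\infty$ there is a nonempty open set $O_r\subset\mathbb R^n$ such that $\mathcal H^{n-\kappa_r}(S_r(\ell))>0$ for all $\ell\in O_r$. Consequently $\dim S_r(\ell)=n-\kappa_r$ for almost every $\ell\in O_r$.*

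(ii) *If $n>m\ge2$, then for almost every $\ell\in O_\infty$,*

$$\mathcal H^{n-\lfloor n/m\rfloor}(S_\infty(\ell))>0,\qquad\mathcal H^{n-\lfloor n/m\rfloor}(S_1(\ell))=0 .$$

Part (ii) says that, for these tilts, almost no weak solution is strong. We first describe the multipliers to be used.

LEMMA 4.1. *Let $k\ge1$ and $\rho=\min\{r,m,k\}$. There is a nonempty smooth submanifold $\mathcal M_{r,k}\subset(\mathcal Z^*)^k$ of dimension $\Delta_r(k)-1$ such that every $M=(M_0,\dots,M_{k-1})\in\mathcal M_{r,k}$ satisfies $M_0(e)=1$ and can be written as*

$$M_0=\sum_{j=1}^\rho\lambda_j,\qquad M_i=\sum_{j=1}^\rho s_{ji}\lambda_j\quad(1\le i<k),$$

*with $\lambda_j\in\operatorname{Int}C^*$ and $|s_{ji}|<1$.*

*Proof.* The elements of rank $\rho$ in $(\mathcal Z^*)^k=\mathcal Z^*\otimes\mathbb R^k$ form a manifold of dimension $\Delta_r(k)$. The mapping $(\lambda_j,v_j)_{j\le\rho}\mapsto\sum_j\lambda_j\otimes v_j$, defined on pairs of linearly independent families, is a submersion onto it. Since $C$ is pointed, $\operatorname{Int}C^*\ne\emptyset$. Restrict the $\lambda_j$ to $\operatorname{Int}C^*$, and the $v_j$ to the open cone generated by $\{1\}\times(-1,1)^{k-1}$. The image is a nonempty relatively open cone in the manifold. By rescaling $\lambda_j$, the first coordinate of each $v_j$ can be made equal to $1$. The hyperplane $M_0(e)=1$ meets this cone transversally, and we let $\mathcal M_{r,k}$ be the intersection. □

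*Proof of Theorem 4.1.* For $r\ge m$ we have $\kappa_r=\kappa_m$ and $S_r(\ell)\supset S_m(\ell)$. It therefore suffices to treat the finitely many $r\le m$.

Put $\kappa=\kappa_r$ and $\mathcal M=\mathcal M_{r,\kappa+1}$. By the definition of $\kappa_r$, we have $\dim\mathcal M\ge n$. Define

$$\Phi_x(M)=M_0\Big(A(x)+\sum_{i>\kappa}B_i\Big)+\sum_{i=1}^\kappa M_iB_i .$$

Let $E$ be the set of $x\in K$ with $x_i=0$ for $i\le\kappa$ and $x_i>0$ for $i>\kappa$. For $x\in E$ and $M\in\mathcal M$, the points $y_j=(s_{j1},\dots,s_{j\kappa},1,\dots,1)$ belong to $T(x)$, and $\Phi_x(M)=\sum_j\lambda_jg(x,y_j)$. By Proposition 2.1(ii), $x\in S_r(\Phi_x(M))$.

Fix $M^*\in\mathcal M$. The linear mapping $\Phi_0:(\mathcal Z^*)^{\kappa+1}\to\mathbb R^n$ depends linearly on $(A(0),B_1,\dots,B_n)$, and every linear mapping arises in this way. Hence, outside a proper algebraic set of data, $\Phi_0$ maps the tangent space of $\mathcal M$ at $M^*$ onto $\mathbb R^n$.

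By the implicit function theorem, there are then open neighborhoods $V$ of $0$ and $O_r$ of $\Phi_0(M^*)$ such that $\Phi_x(M)=\ell$ has a solution $M\in\mathcal M$ for all $x\in V$ and $\ell\in O_r$. Thus $S_r(\ell)\supset E\cap V$, which has positive $\mathcal H^{n-\kappa}$ measure. Together with Corollary 3.1, this proves (i).

Statement (ii) follows from (i) and Corollary 3.1, because $n-\lfloor n/m\rfloor>m-1$ when $n>m\ge2$. □

Next we show that (2) is sharp for every $t$. In particular, the jumps of its right side at the integers cannot be removed.

THEOREM 4.2. *Fix $n$, $C$ and $e$. Let $1\le r\le\infty$, $0<t\le n$, $k=\lceil t\rceil$ and $\varepsilon>0$. There is a regular problem with $K=[-1,1]^n$, $\gamma=n$ and $T$ upper semicontinuous, for which*

$$\dim\{\ell:\dim S_r(\ell)>n-t\}\ge\min\{n,\ \Delta_r(k)-k+t\}-\varepsilon .$$

*Proof.* If $\Delta_r(k)>n$, then $\kappa_r\le k-1<t$, and Theorem 4.1 provides an open set of such tilts.

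Suppose $\Delta_r(k)\le n$, and put $\beta=t-k+1$. Choose large integers $b_1,b_2$ such that, with $b=2b_1b_2$ and $\beta_i=\log b_i/\log b$,

$$\beta_1>\beta-\varepsilon,\qquad\beta_2>1-\beta .$$

Let $W_1$ and $W_2$ be the sets of numbers $\sum_{i\ge1}\omega_ib^{-i}$ whose digits $\omega_i$ lie, respectively, in

$$\{0,2,\dots,2(b_1-1)\}\quad\text{and}\quad\{0,2b_1,\dots,2b_1(b_2-1)\}.$$

These are compact self-similar sets of Hausdorff and box dimension $\beta_1$ and $\beta_2$. The sums of a digit of each kind are distinct and at most $b-2$, so addition is injective on $W_1\times W_2$.

Hence $\varphi(\xi_1+\xi_2)=\xi_1$ defines a continuous function on $W_1+W_2\subset[0,1)$. Extend it continuously to $[-1,1]$, making it affine on the gaps and constant on the two outer intervals. Its graph consists of countably many segments and a linear image of $W_1\times W_2$. Since $\beta_1+\beta_2<1$, the graph has dimension $1$.

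Let $D=[-1,1]^k$ and

$$T(x)=\operatorname{Sgn}(x_1)\times\dots\times\operatorname{Sgn}(x_{k-1})\times\{\varphi(x_k)\},$$

$$f(x,y,u)=\Big(B_0+\sum_{i=1}^{k-1}y_iB_i+y_k\,e\otimes v\Big)(u-x).$$

The problem is regular and $T$ is upper semicontinuous. The extended graph is a product of one set of dimension $1$ and $n-1$ finite unions of segments and rays, so $\gamma=n$.

For $M\in\mathcal M_{r,k}$ and $\xi\in\mathbb R$, put $\ell(M,\xi)=\sum_{i=0}^{k-1}M_iB_i+\xi v$. If $\xi\in W_1$, Proposition 2.1(ii) gives

$$S_r(\ell(M,\xi))\supset\{0\}^{k-1}\times(\xi+W_2)\times[-1,1]^{n-k},$$

a set of dimension $n-k+\beta_2>n-t$.

The manifold $\mathcal M_{r,k}\times\mathbb R$ has dimension $\Delta_r(k)\le n$. We can therefore choose the $B_i$ and $v$ so that $\ell(\cdot,\cdot)$ is an immersion at some point $(M^*,0)$, and hence bi-Lipschitz near it. Every neighborhood of $0$ in $W_1$ has dimension $\beta_1$. So the tilts obtained form a set of dimension at least

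$$\Delta_r(k)-1+\beta_1>\Delta_r(k)-k+t-\varepsilon .\qquad\square$$

Finally, we show that Besicovitch-type configurations do occur. For strong solutions, Corollary 3.1 can be refined from dimension to measure. For weak solutions this fails in the class of regular problems.

THEOREM 4.3. *Consider regular problems whose extended graph has $\sigma$-finite $\mathcal H^n$ measure.*

(i) *If $m\le n+1$, then $S_1(\ell)$ has $\sigma$-finite $\mathcal H^{m-1}$ measure for almost every $\ell$.*

(ii) *For $n=4$ and $m=2$, there is such a problem for which $S_\infty(\ell)$ fails to have $\sigma$-finite $\mathcal H^2$ measure, for all $\ell$ in a set of positive measure.*

*Proof.* (i) The set $\mathcal G\times B$ has $\sigma$-finite $\mathcal H^{n+m-1}$ measure. The mapping $(x,y,\nu,\lambda)\mapsto\lambda g(x,y)+\nu$ from it into $\mathbb R^n$ is locally Lipschitz. By Eilenberg's inequality (Mattila, 1995, Theorem 7.7), almost every fiber has $\sigma$-finite $\mathcal H^{m-1}$ measure. By Proposition 2.1(i), $S_1(\ell)$ lies in a projection of the fiber over $\ell$.

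(ii) Take $K=\mathbb R^4$, $D=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$ and

$$f(x,y,u)=(y_1h_1+h_3+y_2h_4,\ \ y_1h_2-h_3-y_2h_4),\qquad h=u-x .$$

Let $E$ be given by Theorem 2.3, and let $J_{(a,b)}=\{(s,a+bs):|s|\le1\}$. The union $U$ of these segments over $(a,b)\in E$ is analytic, hence measurable. By Fubini's theorem it is a null set in the plane.

Cover $U$ infinitely often by squares of sides $w_i$ with $\sum w_i^2<\infty$. Choose positive integers $N_i\to\infty$ with $\sum N_iw_i^2<\infty$. There is a Cantor set $\Gamma\subset\mathbb R^2$ which, for each $i$, is covered by $N_i$ squares of side $w_i$. Indeed, it suffices to make the $2^j$ pieces of generation $j\ge0$ smaller than the finitely many $w_i$ with $N_i<2^{j+1}$.

A bounded part of $\mathbb R^2\times\Gamma\times U$ is covered infinitely often by a family containing $O(N_iw_i^{-2})$ cubes of side $w_i$ for each $i$. Therefore

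$$\mathcal H^4(\mathbb R^2\times\Gamma\times U)=0.$$

Choose a surjection $\chi:\Gamma\to E$ all of whose fibers are uncountable. Put $T(x)=J_{\chi(x_3,x_4)}$ if $(x_3,x_4)\in\Gamma$, and $T(x)=\{0\}$ otherwise. We do not claim that this $T$ is semicontinuous. The problem is regular, and its extended graph has $\sigma$-finite $\mathcal H^4$ measure.

Suppose $|\ell_1|,|\ell_2|,|\ell_3|<\frac14$. Then $(\ell_1,\ell_2,\ell_3)=(\tau s,(1-\tau)s',2\tau-1)$ with $0<\tau<1$ and $|s|,|s'|<1$. Apply Proposition 2.1(ii) with the multipliers $(\tau,0)$ and $(0,1-\tau)$, and with the points of $J_{(a,b)}$ above $s$ and $s'$. Every $x$ with $T(x)=J_{(a,b)}$ is then a weak solution, provided that

$$\ell_4=a\ell_3+b(\ell_1-\ell_2).$$

By Theorem 2.3 and Fubini's theorem, this equation has a solution $(a,b)\in E$ for almost every such $\ell$ with $0<|\ell_3|<|\ell_1-\ell_2|$. For these tilts, $S_\infty(\ell)$ contains $\mathbb R^2\times\chi^{-1}(a,b)$. This is an uncountable union of disjoint planes, so it does not have $\sigma$-finite $\mathcal H^2$ measure. □
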